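\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Ql}{\underline{\mathcal{Q}}}
\newcommand{\Qu}{\overline{\mathcal{Q}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Short Proof of Finite Convergence for Stochastic Nested Decomposition Under Decision-Dependent Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Switching transmission lines during a wildfire leads to a multi-stage distributionally robust model in which line failures depend on earlier decisions. The main theorem of Estrada-Garcia, Jiang, and Moreira (2025) states that stochastic nested decomposition, with failures sampled from a worst-case distribution, solves this model in finitely many iterations with probability one. We give a self-contained proof that rests on one counting inequality between consecutive stages. It needs no finiteness of the family of cuts, no tie-breaking rule, no duality theorem, and no potential function. As in that paper's definition, the sampled distribution is worst-case for the true cost-to-go. We show by example that the theorem becomes false if the lower approximation is used instead. In addition, the same count covers two computable sampling rules, under which the lower and upper bounds meet after finitely many iterations.
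\end{abstract}

\section{Introduction}\label{sec:intro}

A grid operator facing a wildfire can open and close lines as the fire advances. These actions change the power flows, and the flows change the chance that a line fails. \citet{EJM25} described this decision-dependent uncertainty (DDU) by a multi-stage distributionally robust optimization (DRO) model and solved it by stochastic nested decomposition (SND). Their main guarantee, Theorem~1 of that paper, is that with Lagrangian cuts or integer optimality cuts the forward pass solutions almost surely become globally optimal after finitely many iterations.

They deduce this guarantee from Theorem~2 of \citet{ZAS19}, and this route poses two difficulties. First, the cited proof waits for the collection of cuts to stop changing. It therefore assumes that only finitely many cuts can be generated and that ties are broken consistently, whereas optimal Lagrangian multipliers form an infinite set. Second, it concerns a fixed probability distribution. A worst-case distribution depends on the decision, need not be unique, and may give probability zero to some failures.

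To avoid both difficulties, we count the occasions on which the forward pass underestimates the cost of its own decision. On any other occasion the decision is optimal, and the next cut makes the approximation exact at the current state for good. After an underestimate, the pass moves with probability at least a constant $\delta>0$ to a state where the approximation is not yet exact. Hence the expected number $b_t$ of underestimates in stage $t$, over the whole infinite run, satisfies
\[
\delta\, b_t\ \le\ b_{t+1}+\text{constant}.
\]
Nothing is underestimated in the last stage, so every $b_t$ is finite, and the theorem follows.

Our contributions are threefold. Firstly, we prove the theorem in this way, including the required properties of both families of cuts. Secondly, we show that the same count applies to two computable sampling rules and gives finite convergence of the deterministic upper bound under them. Finally, we show that sampling from a distribution that is worst-case only for the lower approximation can fail.

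Section~\ref{sec:lit} compares our argument with earlier ones. Section~\ref{sec:model} recalls the model, and Section~\ref{sec:snd} states the algorithm and the convergence results. Section~\ref{sec:cases} gives two counterexamples, and Section~\ref{sec:concl} concludes. The proofs are collected in the appendix.

\section{Literature Review}\label{sec:lit}

Convergence proofs for stochastic dual dynamic programming \citep{PP91} and its integer variants mainly follow three patterns, summarized in Table~\ref{tab:lit}.

The first shows by induction that the possible cuts are finite in number. It then shows that an approximation which no scenario improves is optimal, and that an improving scenario is eventually sampled \citep{PG08,ZAS19}. Recent finite convergence results continue this line \citep{QYK26,ES26}.

The second counts \emph{saturated} points, at which the approximation is already good \citep{Lan22,ZS22,FL23}. For random sampling, it singles out a chain of scenarios along which a new point saturates, bounds the probability of drawing that whole chain, and estimates the resulting waiting time.

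The third comes from real-time dynamic programming \citep{BBS95}. \citet{EMGM19} wrote the gap between the cost of the current policy and the current bound as an expected sum of Bellman residuals, and charged the residuals to a bounded potential. \citet{Lec26} extended this analysis to cutting-plane methods, including those with binary states. It also dispenses with finiteness of the cuts, and for approximate optimality its dependence on the horizon is far better than ours. For finite state sets it shows that the gaps are summable, so exact convergence takes a further discreteness argument.

\begin{table}[ht]
\centering\small
\caption{Convergence arguments for randomly sampled forward passes.}\label{tab:lit}
\begin{tabular}{p{0.27\textwidth}p{0.13\textwidth}p{0.50\textwidth}}
\hline
Work & Objective & Steps beyond validity and tightness of cuts\\
\hline
\citet{ZAS19} & Expectation & Finitely many cuts; consistent ties; optimality of a stable approximation; waiting time\\
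\citet{Lan22}, \citet{ZS22} & Expectation & Saturation along a selected chain; probability of the chain; waiting time\\
\citet{Lec26} & Expectation & Gap identity; lift of a potential; bound on the potential; a further step for exactness\\
\textbf{This work} & DRO, DDU & One count between consecutive stages\\
\hline
\end{tabular}
\end{table}

Our argument is closest to the second pattern. The observation that exactness passes from the successors of a state to the state itself is not new. It underlies saturation, as well as the ``solved'' labels of \citet{BG03}. Our simplification is to use it on a single transition and to sum over all iterations at once. We then never have to construct a chain, evaluate a policy, or analyze a waiting time.

Two further ideas are borrowed. To see that Lagrangian cuts are tight, we use the slope of the cut of \citet{LL93} as a multiplier, as in Proposition~7 of \citet{EJM25}. The sampling rules of Section~\ref{sec:ub} also have precedents. Upper approximations guide the forward pass in \citet{GTW19} and \citet{ZS20}. \citet{DLCP23} warned that risk-adjusted sampling weights equal to zero may harm convergence, and suggested alternating with ordinary sampling.

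\section{The Distributionally Robust Line Switching Model}\label{sec:model}

We recall the model in Section~\ref{sec:dro} and rewrite it over a finite state space in Section~\ref{sec:rep}.

\subsection{Scenario tree and multi-stage formulation}\label{sec:dro}

The wildfire evolves on a finite tree $\mathcal T$ with root $1$ and $T\ge2$ stages. Node $n$ has parent $p(n)$ and moves to a child $m\in\mathcal C(n)$ with probability $p_{nm}$. At node $n$, the vector $\ba_n\in\{0,1\}^{|\mathcal L|}$ records which lines are available. The operator chooses $\bx_n$, which is passed to the children, and $\by_n$, which is not. As in Section~4 of \citet{EJM25}, we work after binary expansion, so $\bx_n$ is binary. The problem is to evaluate $\Q_1(\bx_0,\one)$, where
\begin{equation}\label{eq:model}
\begin{aligned}
\Q_n(\bx_{p(n)},\ba_n)=\min_{\bx_n\text{ binary},\ \by_n}\quad & f_n(\bx_n,\by_n,\ba_n)+\sum_{m\in\mathcal C(n)}p_{nm}\sup_{\PP\in\mathcal P_m(\bx_n)}\E_{\PP}\big[\Q_m(\bx_n,\tilde\ba_m)\big]\\
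\text{s.t.}\quad & A_n\bx_n+W_n\by_n+C_n\bx_{p(n)}+D_n\ba_n\ge h_n .
\end{aligned}
\end{equation}
The ambiguity set $\mathcal P_m(\bx_n)$ consists of the distributions $\PP$ on
\[
\mathcal A_m=\big\{\ba\in\{0,1\}^{|\mathcal L|}:\ \one^\top\ba\ge|\mathcal L|-K,\ \ba\le\ba_n\big\}
\]
that satisfy $\E_\PP[\tilde\ba_m]\le\beta_m\bx_n+\gamma_m$. We make the assumptions implicit in running the algorithm: after any feasible history, the constraints in \eqref{eq:model} are feasible, and for each feasible $\bx_n$ the minimum over $\by_n$ is attained and the ambiguity sets are nonempty.

\subsection{Finite-state representation and worst-case distribution}\label{sec:rep}

A \emph{state} is a triple $s=(n,\bx_{p(n)},\ba_n)$ that can be reached from $s_1=(1,\bx_0,\one)$ through feasible decisions and failures in the sets $\mathcal A_m$. Let $\Z_t$ be the finite set of states in stage $t$, let $\Z=\bigcup_t\Z_t$, and write $\Q(s)$ for the value \eqref{eq:model}.

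Fix a non-leaf state $s$ and a feasible decision $u=(\bx_n,\by_n)$. Drawing $m$ with probability $p_{nm}$, and then $\ba$ from a member of $\mathcal P_m(\bx_n)$, gives a distribution $q$ of the next state $(m,\bx_n,\ba)$. These distributions form a polytope $\mathcal D(s,\bx_n)$. For a real function $V$ on the non-root states, put
\[
J(s,u;V)=f_n(\bx_n,\by_n,\ba_n)+\max_{q\in\mathcal D(s,\bx_n)}\E_q[V],
\]
omitting the last term at a leaf. Then $J$ is nondecreasing in $V$, and \eqref{eq:model} reads $\Q(s)=\min_uJ(s,u;\Q)$. There are finitely many polytopes $\mathcal D(s,\bx_n)$. We let $\delta\in(0,1]$ be the smallest positive coordinate of any of their vertices.

As in Proposition~3 of \citet{EJM25}, a \emph{worst-case distribution} $\PP^*$ is a member of $\mathcal P_m(\bx_n)$ that attains the supremum in \eqref{eq:model}. When $\ba$ is drawn from $\PP^*$, the distribution of the next state maximizes $\E_q[\Q]$ over $\mathcal D(s,\bx_n)$.

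\section{Finite Convergence of the SND Algorithm}\label{sec:snd}

We state the main theorem in Section~\ref{sec:alg} and its computable variants in Section~\ref{sec:ub}.

\subsection{Algorithm design}\label{sec:alg}

Algorithm~\ref{alg:snd} restates Algorithm~2 of \citet{EJM25} without a stopping test. Here $\Ql^i$ is the lower approximation at the start of iteration $i$, and adding a cut means taking a pointwise maximum with it. We draw each scenario node by node. This is equivalent to drawing the scenarios independently in advance, because the solver does not see later nodes. The original listing leaves the trial points of the cuts implicit, and we require only that they include the visited states. All choices among optimal decisions, multipliers, and worst-case distributions may depend on the past in any way.

\begin{algorithm}[ht]
\small
\caption{SND with $M$ scenarios per iteration}\label{alg:snd}
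\begin{algorithmic}[1]
\State Start from a real-valued $\Ql^1\le\Q$, for example zero when costs are nonnegative;
\For{$i=1,2,\dots$}
  \For{$k=1,\dots,M$} \Comment{Forward pass}
    \State $s\gets s_1$;
    \For{$t=1,\dots,T$}
      \State Choose $u=(\hat\bx_n,\hat\by_n)$ minimizing $J(s,u;\Ql^i)$, where $n$ is the node of $s$; \label{line:visit}
      \State If $t<T$, draw $m$ with probability $p_{nm}$, draw $\hat\ba_m$ from $\PP^*$, and set $s\gets(m,\hat\bx_n,\hat\ba_m)$; \label{line:draw}
    \EndFor
  \EndFor
  \For{$t=T,\dots,2$} \Comment{Backward pass}
    \State Add a cut at each stage-$t$ state just visited, and optionally any other cuts lying below $\Q$;
  \EndFor
  \State Call the result $\Ql^{i+1}$ and set $\mathrm{LB}\gets\min_uJ(s_1,u;\Ql^{i+1})$;
\EndFor
\end{algorithmic}
\end{algorithm}

To describe the cuts at a state $(n,\hat\bz)$, write $\bz=(\bx_{p(n)},\ba_n)$. Let $F(\bz)=\min_uJ((n,\bz),u;\Ql)$, where $\Ql$ is the current approximation, and let $v=F(\hat\bz)$.
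\begin{itemize}
\item The \emph{Lagrangian cut} is
$g_\lambda(\bz)=\min_{\bz'}\{F(\bz')+\lambda^\top(\bz-\bz')\}$,
where $\lambda$ maximizes $g_\lambda(\hat\bz)$. The copy $\bz'$ ranges over the states at $n$, or over any larger set of binary vectors on which $F$ is finite.
\item The \emph{integer optimality cut} is $v-(v-L_n)\|\bz-\hat\bz\|_1$, where $L_n\le v$ is a lower bound on $\Q_n$. One may take $L_n=0$ when the costs and $\Ql^1$ are nonnegative.
\end{itemize}
Both are affine on binary vectors, because there
\begin{equation}\label{eq:hamming}
\|\bz-\hat\bz\|_1=(2\hat\bz-\one)^\top(\hat\bz-\bz).
\end{equation}
The next proposition is all that we need from them.

\begin{proposition}[\textbf{Valid and Tight Cuts}]\label{prop:cuts}
With either family of cuts, for every $i$,
\begin{gather}
\Ql^i\le\Ql^{i+1}\le\Q,\label{eq:valid}\\
\Ql^{i+1}(s)\ge\min_uJ(s,u;\Ql^i)\quad\text{for each $s\ne s_1$ visited in iteration $i$.}\label{eq:tight}
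\end{gather}
\end{proposition}

We can now state Theorem~1 of \citet{EJM25}, together with a bound that the proof supplies.

\begin{theorem}\label{thm:main}
Let Algorithm~\ref{alg:snd} use Lagrangian cuts or integer optimality cuts. With probability one, the following holds in all but finitely many iterations: every forward pass solution $(\hat\bx_n,\hat\by_n)$ is a global optimal solution of \eqref{eq:model} at the state where it is computed, and $\mathrm{LB}=\Q_1(\bx_0,\one)$. The expected number of exceptional iterations is at most $MT|\Z|\delta^{1-T}$.
\end{theorem}

An arbitrary solver may keep alternating between optimal solutions. Under the usual conventions on the solver, the solutions also stop changing, and they are optimal on the scenarios that were not drawn as well.

\begin{proposition}\label{prop:policy}
In the setting of Theorem~\ref{thm:main}, each of the following holds with probability one in all but finitely many iterations.
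\begin{enumerate}
\item[(i)] If the solver returns the first minimizer in a fixed ordering of the decisions, then the solution at each visited state is the first optimal solution of \eqref{eq:model} there.
\item[(ii)] If the solver is deterministic and takes $\PP^*$ from a finite set, such as the basic solutions, then the solutions are optimal along every sequence of nodes and failures that the forward pass has positive probability of generating.
\end{enumerate}
\end{proposition}

\subsection{Computable sampling rules and deterministic upper bounds}\label{sec:ub}

The distribution $\PP^*$ is defined through the unknown function $\Q$, so an implementation needs a substitute. Following \citet{EJM25}, keep also an upper approximation, starting from a constant $\Qu^1\equiv\mathcal M\ge\max_s\Q(s)$. In the backward pass, at every visited state $s$, root and leaves included, replace $\Qu(s)$ by $\min_uJ(s,u;\Qu)$ if this is smaller. Set $\mathrm{UB}=\Qu(s_1)$. By monotonicity of $J$,
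\begin{equation}\label{eq:upper}
\Q\le\Qu^{i+1}\le\Qu^i,\qquad \Qu^{i+1}(s)\le\min_uJ(s,u;\Qu^i)\quad\text{for each $s$ visited in iteration $i$.}
\end{equation}
We consider two substitutes for $\PP^*$ in line~\ref{line:draw}.
\begin{description}
\item[Upper rule] uses a member of $\mathcal P_m(\hat\bx_n)$ that maximizes the expectation of $\Qu^i$.
\item[Mixing rule] uses any distribution that gives each element of $\mathcal A_m$ probability at least a fixed $\varepsilon>0$. An example is a worst-case distribution for $\Ql^i$ mixed with a small uniform component. This rule does not require $\Qu$ to be computed.
\end{description}

\begin{theorem}\label{thm:ub}
Under either rule and with either family of cuts, $\mathrm{UB}$ is nonincreasing. With probability one, in all but finitely many iterations every forward pass solution is globally optimal and $\mathrm{LB}=\mathrm{UB}=\Q_1(\bx_0,\one)$.
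\end{theorem}

\section{Two Small Case Studies}\label{sec:cases}

Two instances of the general formulation \eqref{eq:model} show that the sampling rule matters. In both, the tree is a path, $M=K=1$, $\beta_m=0$, and $\gamma_m=\one$. Every distribution on $\mathcal A_m$ therefore belongs to the ambiguity set.

\subsection{Sampling from the lower approximation}\label{sec:lower}

One might read $\PP^*$ in line~\ref{line:draw} as a worst-case distribution for $\Ql^i$, since that is what the forward problem produces. Under this reading Theorem~\ref{thm:main} is false.

Take three stages and two lines, one of which, $\ell$, is critical. Node~1 chooses $x_1\in\{0,1\}$ at cost $2x_1$, where $x_1=1$ starts a backup generator. Node~2 costs nothing and records $\bx_2=(x_1,\ba_2)$. Node~3 reads $\bx_2$ and pays for the shed load
\[
\min\{y:\ y\ge0,\ y\ge3-3x_1-2a_{2\ell}\}.
\]
The worst-case total cost is $3$ for $x_1=0$ and $2$ for $x_1=1$. We use $\Ql^1=0$ and integer optimality cuts with $L_n=0$, which here are also Lagrangian cuts.

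\begin{proposition}\label{prop:counter}
Suppose that line~\ref{line:draw} uses a maximizer of $\E_\PP[\Ql^i]$, selected by any rule that depends only on this maximization problem. For one of the two choices of $\ell$, with probability at least $1/2$, every iteration returns the suboptimal decision $x_1=0$ and $\mathrm{LB}=1$. This remains so if the backward pass adds a cut at $(m,\hat\bx_n,\ba)$ for every $\ba\in\mathcal A_m$.
\end{proposition}

\subsection{Upper bounds under the true worst-case distribution}

Theorem~2 of \citet{EJM25} asserts finite convergence of $\mathrm{UB}$ with no change of sampling rule. Some change, such as those in Theorem~\ref{thm:ub}, is needed. Take two stages, one line, a cost-free choice $x_1\in\{0,1\}$, the second-stage cost $1+x_1-a_2$, and $\mathcal M=2$. The optimal value is $1$. The unique $\PP^*$ always fails the line, so no state with $a_2=1$ is visited. These states keep the upper value $2$, and hence $\mathrm{UB}=2$ forever.

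\section{Conclusion}\label{sec:concl}

We derived the finite convergence of SND for the multi-stage DRO model with DDU from one inequality between the expected numbers of underestimates in consecutive stages. The argument uses only finitely many states, polyhedral ambiguity sets, and valid and tight cuts. It applies when failures are sampled from a worst-case distribution for the true cost-to-go or for its upper approximation, or with probabilities bounded away from zero. Sampling guided by the lower approximation alone need not reach an optimal solution.

\appendix
\section{Appendix}

\subsection{Proof of the main theorem}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:cuts}}]
Suppose that $\Ql\le\Q$ when a cut is generated, so that $F\le\Q_n$. We show that the cut lies below $\Q_n$ and equals $v$ at $\hat\bz$.

The integer optimality cut equals $v\le\Q_n(\hat\bz)$ at $\hat\bz$ and is at most $L_n$ at every other binary vector. For the Lagrangian cut, taking $\bz'=\bz$ gives $g_\lambda\le F\le\Q_n$ for every $\lambda$. For $\lambda=c(2\hat\bz-\one)$ with $c\ge v-\min F$, identity \eqref{eq:hamming} gives
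\begin{equation}\label{eq:multiplier}
g_\lambda(\hat\bz)=\min_{\bz'}\big\{F(\bz')+c\|\bz'-\hat\bz\|_1\big\}=v .
\end{equation}
So the maximum of $g_\lambda(\hat\bz)$ over $\lambda$ is attained and equals $v$.

Induction on the cuts gives \eqref{eq:valid}. During iteration $i$ we have $\Ql\ge\Ql^i$, so the cut at $s$ has $v\ge\min_uJ(s,u;\Ql^i)$. This gives \eqref{eq:tight}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
In iteration $i$, call a non-root state $s$ \emph{exact} if $\Ql^i(s)=\Q(s)$. By \eqref{eq:valid}, an exact state stays exact. A \emph{visit} is an execution of line~\ref{line:visit}. Call a visit with state $s$ and decision $u$ \emph{accurate} if $J(s,u;\Ql^i)=J(s,u;\Q)$. Otherwise $J(s,u;\Ql^i)<J(s,u;\Q)$, and we call it \emph{optimistic}.

At an accurate visit,
\begin{equation}\label{eq:chain}
\Q(s)\le J(s,u;\Q)=J(s,u;\Ql^i)=\min_{u'}J(s,u';\Ql^i)\le\Q(s).
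\end{equation}
Hence $u$ is optimal. By \eqref{eq:valid} and \eqref{eq:tight}, $s$ is exact from iteration $i+1$ on if $s\neq s_1$, and $\mathrm{LB}=\Q(s_1)$ if $s=s_1$. It remains to count the optimistic visits.

At an optimistic visit, every maximizer $q$ of $\E_q[\Q]$ over $\mathcal D(s,\hat\bx_n)$ satisfies $\E_q[\Ql^i]<\E_q[\Q]$, and so gives positive mass to an inexact state. If $q$ is a vertex, that mass is at least $\delta$. Every maximizer is a convex combination of maximizing vertices. Therefore, given the past, the next state is inexact with probability at least $\delta$.

Let $b_t\in[0,\infty]$ be the expected number of optimistic visits in stage $t$ over the whole run. By the previous paragraph, the expected number of visits to inexact states in stage $t+1$ is at least $\delta b_t$. At most $M|\Z_{t+1}|$ of these visits are accurate, because an inexact state can receive accurate visits in only one iteration. The rest are optimistic. Thus
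\begin{equation}\label{eq:count}
\delta\,b_t\ \le\ b_{t+1}+M|\Z_{t+1}|,\qquad t=1,\dots,T-1 .
\end{equation}
At a leaf, $J$ does not depend on the approximation, so $b_T=0$. Hence $b_t\le M|\Z|\delta^{1-T}$ for every $t$. The total number of optimistic visits has expectation at most $MT|\Z|\delta^{1-T}$, and so is finite with probability one.
\end{proof}

\subsection{Proofs of the complementary results}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:policy}}]
(i) At an accurate visit, \eqref{eq:chain} shows that the minimum of $J(s,\cdot\,;\Ql^i)$ is $\Q(s)$. Every optimal decision $w$ attains it, since $J(s,w;\Ql^i)\le J(s,w;\Q)=\Q(s)$. The returned decision is optimal and comes first among the minimizers, so it is the first optimal decision.

(ii) Let $r_i$ be the conditional probability, given the earlier iterations, that iteration $i$ contains an optimistic visit. Then $\E\sum_ir_i\le\sum_tb_t<\infty$, so $r_i\to0$ almost surely. Given the earlier iterations, the forward pass is determined by a fixed number of draws, each from one of finitely many distributions. Each possible outcome therefore has probability at least a constant $\eta>0$. So $r_i=0$ or $r_i\ge\eta$, and $r_i=0$ for all large $i$.
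\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:ub}}]
Monotonicity of $\mathrm{UB}$ is part of \eqref{eq:upper}, and Proposition~\ref{prop:cuts} does not depend on the sampling rule. Now call $s$ exact if $\Ql^i(s)=\Qu^i(s)$, and call a visit accurate if $J(s,u;\Ql^i)=J(s,u;\Qu^i)$. Exact states again stay exact. At an accurate visit,
\[
\Q(s)\le J(s,u;\Q)\le J(s,u;\Qu^i)=J(s,u;\Ql^i)=\min_{u'}J(s,u';\Ql^i)\le\Q(s).
\]
So $u$ is optimal. By \eqref{eq:valid}--\eqref{eq:upper}, $s$ becomes exact if $s\ne s_1$, and $\mathrm{LB}=\mathrm{UB}=\Q(s_1)$ if $s=s_1$.

At any other visit, every maximizer $q$ of $\E_q[\Qu^i]$ satisfies $\E_q[\Ql^i]<\E_q[\Qu^i]$, and so gives positive mass to an inexact state. Under the upper rule, the next state is inexact with probability at least $\delta$, as before. Under the mixing rule, this probability is at least $\varepsilon\min\{p_{nm}:p_{nm}>0\}$, which we use in place of $\delta$. The count \eqref{eq:count} now applies unchanged.
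\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:counter}}]
Since $F\ge0$, \eqref{eq:multiplier} with $c=v$ shows that the cuts used are also Lagrangian cuts. The first iteration chooses $x_1=0$ and draws $\hat\ba_2$ from a distribution that does not depend on $\ell$. At most one line fails, so some line survives with probability at least $1/2$. Let $\ell$ be that line, and suppose that it survives in $\hat\ba_2$.

We claim that every iteration chooses $x_1=0$ and draws this same $\hat\ba_2$. Suppose that this has been so up to now. Then every cut at node~3 was generated at a point $\hat\bz$ with $\bx_2=(0,\hat\ba_2)$, and equals $1-\|\bz-\hat\bz\|_1$. So the approximation at node~3 equals $1$ at these points and $0$ at all other states. Consequently $F$ at node~2 equals $1$ at $(0,\hat\ba_2)$ and $0$ elsewhere, and so does the approximation at node~2 after its cuts are added. The root problem thus values $x_1=0$ at $1$ and $x_1=1$ at $2$, so $\mathrm{LB}=1$. The next iteration chooses $x_1=0$, and the unique maximizing distribution is the point mass at $\hat\ba_2$. This proves the claim.
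\end{proof}

\end{document}
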